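# On solvability and bounded orbits of quasimonotone variational inequalities with upper sign-continuous operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T$ be a quasimonotone, upper sign-continuous operator with nonempty convex weakly compact values on a closed convex subset of a separable reflexive Banach space. We prove that every bounded convex set of feasible points at positive distance from the solutions of the variational inequality has a common point of strict, uniform descent. This gives a necessary and sufficient condition for solvability that involves no coercivity. In a separable Hilbert space, the same hypotheses yield a maximal orbit from every feasible point outside the closure of the solution set. The orbit is unique up to reparametrization, although its compact pieces may have infinite length. The inequality has no solution if and only if every feasible point starts an unbounded orbit. This is a quasimonotone counterpart of the Crandall–Pazy criterion.

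**Keywords** Variational inequality · Quasimonotone operator · Upper sign-continuity · Theorem of the alternative · Bounded orbit

**Mathematics Subject Classification** 47H04 · 47H05 · 47J35 · 49J40

## 1 Introduction

The theory of monotone operators has two tests for the solvability of a variational inequality on an unbounded set. One is coercivity. The other is dynamical: a maximal monotone operator in a Hilbert space generates a semigroup of contractions [18], and it has a zero exactly when some trajectory is bounded [5,8].

For pseudomonotone operators, coercivity is still necessary and sufficient [4,11,17]. Fakhar and Zafarani [12] proved this under upper sign-continuity, which is only a one-sided condition along segments. For quasimonotone operators they obtained sufficient conditions, as did Aussel and Hadjisavvas [2], and they noted that the equivalence is lost [12, Remark 2.2]. The map $F(x)=x^2$ on $\mathbb R$ already shows this.

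The purpose of this paper is to give exact tests, one static and one dynamical, for the class of quasimonotone operators considered in [2,12].

Let $K$ be a nonempty closed convex subset of a real Banach space $X$, and let $T:K\rightrightarrows X^*$. The problem GVI$(K,T)$ asks for $x\in K$ and $\xi\in T(x)$ such that
$$\langle \xi,y-x\rangle\ge 0\quad\forall y\in K.$$
The set of such $x$ is denoted by $S$, and $\operatorname{dist}(B,\emptyset)=\infty$. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$. The operator $T$ is called

(i) *quasimonotone* if $\langle\xi,y-x\rangle>0$ implies $\langle\eta,y-x\rangle\ge0$, for all $x,y\in K$, $\xi\in T(x)$, $\eta\in T(y)$;

(ii) *pseudomonotone* if the same conclusion follows from $\langle\xi,y-x\rangle\ge0$;

(iii) *upper sign-continuous* [15] if, for all $x,y\in K$,
$$\inf_{\zeta\in T(z)}\langle\zeta,y-x\rangle\ge0\ \ \forall z\in\,]x,y[\quad\Longrightarrow\quad\sup_{\xi\in T(x)}\langle\xi,y-x\rangle\ge0 .$$

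Our standing hypothesis is the following.

**(H)** *$X$ is separable and reflexive, $K$ is nonempty, closed and convex, and $T$ is quasimonotone and upper sign-continuous with nonempty, convex, weakly compact values.*

Under (H) we show that GVI$(K,T)$ is solvable as soon as each single inequality $\langle\xi,y-x\rangle\ge0$, $y\in K$, can be satisfied with $x$ in one fixed bounded set (Theorems 2.1 and 2.2). When $X$ is also a Hilbert space, we construct the orbits of $T$ outside $\operatorname{cl}S$ and prove that they are unique up to reparametrization (Theorem 2.3). We then show that one bounded maximal orbit forces a solution (Theorem 2.4).

Hypothesis (H) survives multiplication of $T$ by an arbitrary positive function. So $T$ need not be continuous, locally bounded or measurable, and its orbits have no natural time. They need not even be rectifiable (Example 2.1).

Outside the monotone case, the closest results on orbits that we know concern Lipschitz fields on convex sets [7] and descent curves of quasiconvex functions on $\mathbb R^n$ [9,19]. The latter rely on nested sublevel sets, which a general quasimonotone operator does not have. For smooth fields, contraction after a change of time appears in work of Borg and of Hartman and Olech [16].

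Several ideas below are borrowed. The category argument is modeled on Rockafellar's proof of local boundedness [20]. Defining orbits by distance inequalities follows Bénilan [3] and [19], and comparison with an implicit scheme is Bénilan's method. The scheme itself iterates the truncation to a ball used in [12]; for minimization it is studied in [14].

For $x,y\in K$ write
$$y\prec x\quad\text{if}\quad\langle\eta,x-y\rangle>0\ \text{ for some }\eta\in T(y).$$
Quasimonotonicity says that $y\prec x$ and $x\prec y$ never hold together. The relation need not be transitive. The set $\{x\in K:y\prec x\}$ is relatively weakly open. Put
$$D(x)=\{y\in K:\langle\xi,y-x\rangle<0\ \ \forall\xi\in T(x)\}.$$
Call $w\in K$ a *nonsupport point* if every element of $X^*$ that attains its maximum over $K$ at $w$ is constant on $K$.

**Lemma 1.1** *Assume (H).*

(a) *$D(x)$ is relatively open in $K$, and it is nonempty if and only if $x\notin S$.*

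(b) *If $y\in D(x)$, then $x+\theta(y-x)\prec x$ for arbitrarily small $\theta>0$.*

(c) *Nonsupport points are dense in $K$. If $w$ is one, so is $(1-t)y+tw$ for $y\in K$ and $0<t\le1$.*

*Proof* Openness holds because $T(x)$ is weakly compact. The rest of (a) is Kneser's minimax theorem for $\langle\xi,y-x\rangle$ on $T(x)\times K$. Part (b) is the contrapositive of upper sign-continuity on short initial pieces of $[x,y]$.

For (c), take a dense sequence $(k_i)$ in $K$ and $\alpha_i>0$ with $\sum\alpha_i=1$ and $\sum\alpha_i\|k_i\|<\infty$. A functional that is maximal at $\sum\alpha_ik_i$ is maximal at every $k_i$, so this sum is a nonsupport point. A functional that is maximal at $(1-t)y+tw$ is maximal at $w$. This proves the second assertion, and density follows. □

The next lemma is essentially due to Aussel and Hadjisavvas [2]. We give their argument in the form needed here.

**Lemma 1.2** *Assume (H), and let $Q\subseteq K$ be nonempty, bounded, closed and convex.*

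(a) *If $Q\cap S=\emptyset$, there is $m\in Q$ such that $q\not\prec m$ for all $q\in Q$.*

(b) *GVI$(Q,T)$ has a solution.*

*Proof* (a) The sets $\Gamma(q)=\{x\in Q:q\not\prec x\}$ are weakly compact. By Fan's KKM theorem [13], it suffices to show that $\operatorname{conv}\{q_1,\dots,q_n\}\subseteq\bigcup\Gamma(q_i)$ for $q_i\in Q$.

Suppose that $x$ lies in this convex hull and $q_i\prec x$ for all $i$. For $x'\in K$ near $x$ we have $q_i\prec x'$, so $x'\not\prec q_i$ for all $i$. Hence $x'\not\prec x$. By Lemma 1.1(a,b), $x\in S$, a contradiction.

(b) If there were no solution, we could apply (a) with $K$ replaced by $Q$. By Lemma 1.1(a,b), the resulting $m$ would be a solution. □

## 2 Main results

We call $(w,C)\in K\times(0,\infty)$ a *descent pair* for a set $B\subseteq K$ if
$$\langle\xi,y-x\rangle<C\langle\xi,x-w\rangle\qquad\forall x,y\in B,\ \forall\xi\in T(x).\tag{1}$$
With $\kappa=1/(1+C)$, this says that $(1-\kappa)w+\kappa B\subseteq D(x)$ for every $x\in B$. Taking $y=x$ gives $w\in D(x)$. In particular $B\cap S=\emptyset$.

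We first obtain such an inequality near one point, and then spread it over a bounded convex set.

**Lemma 2.1** *Let $V\subseteq K$ be relatively open, $V\subseteq E\subseteq K$, $C>0$, and let $w$ be a nonsupport point. Suppose that $\langle\xi,y-x\rangle\le C\langle\xi,x-w\rangle$ for all $x\in V$, $\xi\in T(x)$, $y\in E$. Then, for $x\in V\setminus S$, this inequality is strict when $C$ is replaced by $2C$.*

*Proof* Taking $y=x$ gives $\langle\xi,x-w\rangle\ge0$. If equality holds, then $x$ maximizes $\xi$ on $V$, hence on $K$, and so does $w$. Then $\xi$ is constant on $K$ and $x\in S$. □

**Lemma 2.2** *Assume (H). Let $m\in K\setminus S$ and let $E\subseteq K$ be bounded. There are $r>0$, $\kappa\in(0,1)$ and a nonsupport point $w$ such that*
$$(1-\kappa)w+\kappa E\subseteq D(x)\qquad\text{whenever }x\in K\setminus S,\ \|x-m\|<r.$$

*Proof* We may assume $E\supseteq K\cap\mathbb B(m,1)$. The sets
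$$M_n=\{y\in K:\ x\not\prec y\ \text{ for all }x\in K\text{ with }\|x-m\|<1/n\}$$
are closed, convex and increasing. If $z\prec m$, then $z\prec x$ for all $x$ near $m$, so $z\in M_n$ for large $n$.

Let $y\in D(m)$. By Lemma 1.1(b), some $M_n$ contains two points of $]m,y[$. It therefore contains $m+\theta(y-m)$ for a rational $\theta\in(0,1)$. Thus the countably many closed sets
$$\{y\in K:m+\theta(y-m)\in M_n\},\qquad n\in\mathbb N,\ \theta\in\mathbb Q\cap(0,1),$$
cover the nonempty relatively open set $D(m)$. By Baire's theorem and Lemma 1.1(c), one of them contains a set $K\cap\mathbb B(y_0,\rho)$, where $\rho>0$ and $y_0$ is a nonsupport point.

Choose $\delta\in(0,1)$ with $\delta\|y-y_0\|\le\rho$ for all $y\in E$. Then
$$(1-\theta)m+\theta(1-\delta)y_0+\theta\delta y\in M_n\qquad\forall y\in E.$$
The left side equals $(1-\theta\delta)w+\theta\delta y$, where $w$ is a nonsupport point independent of $y$. Apply Lemma 2.1 with $V=\{x\in K:\|x-m\|<1/n\}$. □

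**Theorem 2.1** *Assume (H). Every nonempty bounded convex set $B\subseteq K$ with $\operatorname{dist}(B,S)>0$ has a descent pair.*

*Proof* Replacing $B$ by a small neighborhood in $K$, we may assume that it is relatively open. Fix $0<\varepsilon<\operatorname{dist}(B,S)$ and put $Q=\{q\in K:\operatorname{dist}(q,B)\le\varepsilon\}$. Let $m\in Q$ be given by Lemma 1.2(a). Lemma 2.2 gives $r,\kappa_0$ and a nonsupport point $w_0$ such that
$$P:=(1-\kappa_0)w_0+\kappa_0B\subseteq D(q)\qquad\text{whenever }q\in Q,\ \|q-m\|<r.$$
Let $R$ be the diameter of $Q\cup P$. Choose $\delta,t\in(0,1)$ with $\delta R\le\varepsilon$ and $tR<r$.

Take $x,y\in B$ and set
$$p=(1-\kappa_0)w_0+\kappa_0y,\qquad x'=(1-\delta)x+\delta p,\qquad q=(1-t)m+tx'.$$
Then $x'\in Q$, so $q\in Q$ and $\|q-m\|<r$. For $\eta\in T(q)$ we have
$$0=t(1-\delta)\langle\eta,x-q\rangle+(1-t)\langle\eta,m-q\rangle+t\delta\langle\eta,p-q\rangle .$$
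The second term is nonpositive because $q\not\prec m$. The third is negative because $p\in D(q)$. Hence the first is positive, that is, $q\prec x$.

By quasimonotonicity, $\langle\xi,q-x\rangle\le0$ for every $\xi\in T(x)$. With $\alpha=1-t$ and $\beta=t\delta(1-\kappa_0)$, this reads
$$t\delta\kappa_0\langle\xi,y-x\rangle\le(\alpha+\beta)\langle\xi,x-w\rangle,\qquad w=\frac{\alpha m+\beta w_0}{\alpha+\beta}.$$
The constants and the nonsupport point $w$ do not depend on $x,y,\xi$. Lemma 2.1 with $V=E=B$ completes the proof. □

As a consequence we obtain the static criterion.

**Theorem 2.2** *Under (H) the following statements are equivalent.*

(a) *GVI$(K,T)$ has a solution.*

(b) *There are finitely many $x_i\in K$, $\xi_i\in T(x_i)$ and $\lambda_i>0$ with $\sum\lambda_i=1$ such that $\sum\lambda_i\langle\xi_i,y-x_i\rangle\ge0$ for all $y\in K$.*

(c) *There is a bounded set $B\subseteq K$ such that, for every $y\in K$, some $x\in B$ and $\xi\in T(x)$ satisfy $\langle\xi,y-x\rangle\ge0$.*

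*Moreover, every set $B$ as in (c) satisfies $\operatorname{dist}(\operatorname{conv}B,S)=0$.*

*Proof* Clearly (a)⇒(b)⇒(c). If $\operatorname{dist}(\operatorname{conv}B,S)>0$, take a descent pair $(w,C)$ for $\operatorname{conv}B$. Then (c) fails at $y=w$. □

**Remark 2.1**

(1) Statement (b) asks for a finitely supported solution of the expected variational inequality, in the terminology of [1].

(2) Lemma 1.2(a) alone gives solvability when the inequality in (c) is strict. That condition is not necessary, as $T=0$ shows.

(3) Reflexivity cannot be dropped. In a nonreflexive space, let $K$ be the unit ball and let $T$ be constantly equal to a functional that does not attain its norm. Then (c) holds with $B=K$ and $x=y$, but $S=\emptyset$.

(4) Separability cannot be dropped. Let $K$ be the positive cone of $\ell^2([0,1])$. For $x\in K$ choose $\gamma(x)\in(0,1]$ with $x_{\gamma(x)}=0$, taking $\gamma(te_0)=t$ for $0<t\le1$. Put $T(x)=\operatorname{conv}\{-e_0,-e_{\gamma(x)}\}$. Since $y\prec x$ implies $y_0>x_0$, this operator is quasimonotone. It is upper sign-continuous because all its values contain $-e_0$. The test point $x+e_0+e_{\gamma(x)}$ shows that $S=\emptyset$. Yet (c) holds with $B=\{te_0:0<t\le1\}$, because every $y$ has a vanishing coordinate $y_t$ with $t>0$.

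From now on $X=X^*$ is a separable Hilbert space. Let $N_K(x)$ be the normal cone of $K$ at $x$, and put
$$\Omega=K\setminus\operatorname{cl}S,\qquad A(x)=\{\lambda\xi+\nu:\lambda\ge0,\ \xi\in T(x),\ \nu\in N_K(x)\}.$$
We give a meaning to the inclusion $-u'\in A(u)$ that uses no derivative.

**Definition 2.1** A continuous curve $u$ in $K$ is a *descent curve* if, for each $y\in K$, the function $\|u(t)-y\|$ is nonincreasing on every interval on which $y\prec u(t)$.

An *orbit* is a descent curve in $\Omega$, defined on $[0,b]$ or $[0,b)$ with $b>0$, that is constant on no nondegenerate interval. Orbits that differ by an increasing homeomorphism of their domains are identified. An orbit is *maximal* if it is not a proper initial part of another one.

We shall use repeatedly that $z\mapsto\|a-z\|^2-\|a'-z\|^2$ is affine for fixed $a,a'$.

**Lemma 2.3** *Assume (H) in a Hilbert space, and let $u$ be a descent curve.*

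(a) *If $p\in D(u(t))$, there are arbitrarily small $\theta>0$ such that, for all $s>t$ sufficiently close to $t$,*
$$(1-\theta)\|u(s)-u(t)\|^2\le\theta\big(\|u(t)-p\|^2-\|u(s)-p\|^2\big).\tag{2}$$

(b) *If $p\in D(u(t))$ for all $t$, then $\|u(t)-p\|$ is nonincreasing.*

(c) *If $u$ lies in a set with descent pair $(w,C)$, then*
$$\|u(s)-u(t)\|^2\le C\big(\|u(t)-w\|^2-\|u(s)-w\|^2\big)\qquad(t\le s).\tag{3}$$

*Proof* By Lemma 1.1(b), $z=(1-\theta)u(t)+\theta p\prec u(t)$ for arbitrarily small $\theta$. Then $\|u(s)-z\|\le\|u(t)-z\|$ for $s>t$ near $t$, which is (2). In (b), the continuous function $\|u-p\|$ has nonpositive upper right Dini derivative everywhere, by (2). For (c), apply (b) to $p=(1-\kappa)w+\kappa u(t)$ with $\kappa=1/(1+C)$. □

The definition agrees with the differential inclusion wherever derivatives exist.

**Proposition 2.1** *Assume (H) in a Hilbert space.*

(a) *A locally absolutely continuous curve in $K$ with $-u'\in A(u)$ a.e. is a descent curve.*

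(b) *If an orbit is differentiable at an interior time $t$, then $-u'(t)\in A(u(t))$.*

(c) *If $K$ has nonempty interior in its closed affine hull, then every orbit is locally rectifiable.*

*Proof* (a) If $y\prec x$, then $\langle\zeta,x-y\rangle\ge0$ for all $\zeta\in A(x)$. Now differentiate $\|u-y\|^2$.

(b) Put $x=u(t)$ and $v=u'(t)$, and fix $p_0\in D(x)$. The convex cone $A(x)$ is closed. Indeed, if $\lambda_n\xi_n+\nu_n$ converges, pairing with $x-p_0$ shows that $(\lambda_n)$ is bounded, and $T(x)$ is weakly compact.

If $-v\notin A(x)$, there is $d$ with $\langle v,d\rangle<0$ and $\langle\cdot,d\rangle\le0$ on $A(x)$. In particular $d\in\operatorname{cl}\operatorname{cone}(K-x)$. Adding a small positive multiple of $p_0-x$ to $d$ makes $\max_{\xi\in T(x)}\langle\xi,d\rangle$ negative. Approximating this vector from $\operatorname{cone}(K-x)$, we find $p\in D(x)$ with $\langle v,p-x\rangle<0$. This contradicts (2).

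(c) Locally $u$ lies in a relatively open set $B$ with a descent pair. The set $(1-\kappa)w+\kappa B$ contains a ball of the closed affine hull of $K$, say with center $p_0$ and radius $\rho$. Lemma 2.3(b), applied to the points of this ball, gives
$$2\rho\|u(s)-u(t)\|\le\|u(t)-p_0\|^2-\|u(s)-p_0\|^2\qquad(t\le s).\qquad\square$$

A *ball iteration* of radius $h>0$ from $x_0\in K$ is a sequence in which $x_k$ solves GVI$(K\cap\mathbb B(x_{k-1},h),T)$. It exists by Lemma 1.2(b).

**Lemma 2.4** *In a ball iteration, let $k\ge1$ and $x_k\notin S$. Then $\|x_{k-1}-x_k\|=h$, $x_{k-1}-x_k\in A(x_k)$, and*
$$\|x_k-y\|^2\le\|x_{k-1}-y\|^2-h^2\qquad\text{whenever }y\in K,\ x_k\not\prec y.\tag{4}$$
*If $x_i,\dots,x_j$ lie in a set with descent pair $(w,C)$, then*
$$\|x_j-x_i\|^2\le C\big(\|x_i-w\|^2-\|x_j-w\|^2\big).\tag{5}$$

*Proof* The set $K$ meets the interior of the ball, so the sum rule for normal cones applies. It gives $\xi+\nu=c(x_{k-1}-x_k)$ with $\xi\in T(x_k)$, $\nu\in N_K(x_k)$ and $c\ge0$, where $c=0$ unless $x_k$ is on the sphere. Since $x_k\notin S$, we have $c>0$.

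If $x_k\not\prec y$, then $\langle x_{k-1}-x_k,x_k-y\rangle\ge0$, which is (4). Summing (4) with $y=(1-\kappa)w+\kappa x_i$ gives (5). □

A *coupling* of two orbits $u,v$ is a pair of continuous nondecreasing functions $\sigma,\tau$ on a common interval, both starting at $0$, such that $\|u(\sigma)-v(\tau)\|$ is nonincreasing. It *exhausts* $u$ if $\sigma$ maps onto the domain of $u$, and similarly for $v$. The following theorem is proved in the Appendix.

**Theorem 2.3** *Assume (H) in a Hilbert space, and let $x\in\Omega$.*

(i) *There is a unique maximal orbit $u_x:[0,b)\to\Omega$ starting at $x$. Every orbit from $x$ is an initial part of it, and $u_x(t)$ does not converge to a point of $\Omega$ as $t\to b$.*

(ii) *Any two maximal orbits have a coupling that exhausts at least one of them.*

(iii) *For $0<a<b$ there is $\varepsilon(h)\to0$ $(h\to0)$ with the following property. For small $h$, every ball iteration of radius $h$ from $x$ has an initial part outside $S$ whose polygon is within Fréchet distance $\varepsilon(h)$ of $u_x|_{[0,a]}$.*

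In (iii), the two curves can be traversed monotonically from start to end while staying within $\varepsilon(h)$ of each other. We now prove the dynamical criterion.

**Theorem 2.4** *Assume (H) in a Hilbert space. Then GVI$(K,T)$ has no solution if and only if every point of $K$ starts an unbounded orbit. More precisely:*

(i) *If a maximal orbit $u:[0,b)\to\Omega$ is bounded, then $S\ne\emptyset$ and $\operatorname{dist}(\operatorname{conv}u([t,b)),S)=0$ for every $t$.*

(ii) *If $S=\emptyset$, any two maximal orbits have a coupling that exhausts both.*

(iii) *If $S=\emptyset$ and $\dim X<\infty$, then $\|u(t)\|\to\infty$ as $t\to b$ on every maximal orbit.*

*Proof* (i) Otherwise $B=\operatorname{conv}u([t,b))$ is at positive distance from $S$ for some $t$, and it has a descent pair by Theorem 2.1. By (3), $u(s)$ is Cauchy as $s\to b$. Its limit lies in $\operatorname{cl}B\subseteq\Omega$, contrary to Theorem 2.3(i).

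The stated equivalence follows, because $\Omega=K$ when $S=\emptyset$, and no orbit starts in $S$.

(ii) Take a coupling that exhausts, say, $u$. If it did not exhaust $v$, then $v(\tau)$ would stay in a compact set. Then $u$ would be bounded, contrary to (i).

(iii) Call a maximal orbit *returning* if it has a cluster point as $t\to b$. Suppose that such orbits exist, and choose one, $u$, whose affine hull $L$ has least dimension.

Let $(w_n,C_n)$ be a descent pair for $K\cap\mathbb B(u(0),n)$, and let $p_n$ be the projection of $w_n$ on $L$. On any fixed compact interval, $\|u-p_n\|$ is nonincreasing for large $n$. If $(p_n)$ had a cluster point $p$, then $\|u-p\|$ would be nonincreasing, contrary to (i). Hence $\|p_n\|\to\infty$. Along a subsequence, $p_n/\|p_n\|$ tends to a unit vector $d$ parallel to $L$, and it follows that $\langle u,d\rangle$ is nondecreasing.

Let $t_n\to b$ and $u(t_n)\to z$. Then $\langle u(t),d\rangle\to\langle z,d\rangle$ as $t\to b$. By (ii), $u_z$ and the tail $u|_{[t_n,b)}$ have a coupling that exhausts both, with distance at most $\|u(t_n)-z\|$. One such coupling shows that $u_z$ is returning. Letting $n\to\infty$ shows that $u_z$ lies in $\{y\in L:\langle y,d\rangle=\langle z,d\rangle\}$. This contradicts the minimality of $\dim L$. □

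Part (iii) is an analogue of Całka's theorem on nonexpansive maps [6]. It fails in infinite dimensions even for monotone operators, by Edelstein's example [10]. On complex $\ell^2$, the field $F(z)_k=-2\pi i(z_k-1)/k!$ has no zero. Yet the solution of $u'=-F(u)$ with $u(0)=0$ satisfies $u(n!)\to0$.

The next corollary places the coercivity condition of [12, Corollaries 2.1 and 2.2] within this theory.

**Corollary 2.1** *Assume (H) in a Hilbert space, and consider the following statements.*

(I) *For some $x^{ref}\in K$, the set $L_<=\{x\in K:\inf_{\xi\in T(x)}\langle\xi,x-x^{ref}\rangle<0\}$ is bounded.*

(II) *Every maximal orbit is bounded.*

(III) *GVI$(K,T)$ has a solution.*

*Then (I)⇒(II)⇒(III). If $T$ is pseudomonotone, the three statements are equivalent.*

*Proof* Note that $L_<=\{x:x\prec x^{ref}\}$. If $L_<\subseteq\mathbb B(x^{ref},\rho)$, then by (4) a ball iteration outside $S$ stays within $\max\{\rho,\|x_0-x^{ref}\|\}$ of $x^{ref}$. Theorem 2.3(iii) gives (II). Theorem 2.4 gives (II)⇒(III). If $T$ is pseudomonotone and $x^{ref}\in S$, then $L_<=\emptyset$. □

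Since one bounded maximal orbit is enough, the distance to $x^{ref}$ can be replaced by a function with no convexity or weak continuity.

**Corollary 2.2** *Assume (H) with $K=X$ a Hilbert space. Let $G\in C^1(X)$ and $c_0<c$. Suppose that $\{G<c\}$ is nonempty and bounded, and that $\langle\nabla G(x),\xi\rangle\ge0$ whenever $c_0<G(x)<c$ and $\xi\in T(x)$. Then $0\in T(x)$ for some $x$.*

*Proof* Suppose $S=\emptyset$, and take $x$ with $G(x)<c$. By Proposition 2.1, $u_x$ can be parametrized by arclength, and then $(G\circ u_x)'\le0$ a.e. where $c_0<G(u_x)<c$. So $u_x$ stays in $\{G<c\}$, contrary to Theorem 2.4. □

Finally, we show that under (H) orbits cannot be defined by a differential inclusion.

**Example 2.1** Let $X=\ell^2$ with basis $e_0,e_1,\dots$. Put
$$a_k=\frac1{\sqrt k\,\log(k+1)},\qquad c_k=\Big(\sum_{j\ge k}a_j^2\Big)^{1/3}\quad(k\ge1),\qquad\beta_k=\sum_{j>k}\frac{a_j^2}{c_j}\quad(k\ge0).$$
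Comparison with $\int t^{-1/3}dt$ gives $\beta_k\le\frac32c_{k+1}^2$. Thus $c_k\to0$ and $\beta_k/c_k\to0$. Let
$$K=\{x:\ 0\le x_1/a_1\le x_2/a_2\le\dots\le1\},$$
with $x_0$ unrestricted. For $k\ge1$ put
$$n_k=e_0+(c_k/a_k)e_k,\qquad f_k(x)=\langle n_k,x\rangle-\beta_k,$$
and put $n_\infty=e_0$, $f_\infty(x)=x_0$. Let $i(x)$ be the least integer $k\ge1$ with $f_k(x)>0$, or $\infty$ if there is none. Define
$$T(x)=\operatorname{conv}\big(\{n_{i(x)}\}\cup\{n_k:k<i(x),\ f_k(x)=0\}\big).$$

*The values are polytopes.* Only the case $i(x)=\infty$ needs checking, and then $x_0\le0$. If $x_0<0$, then $f_k(x)\le x_0+c_k<0$ for large $k$. If $x_0=0$, then $x_k/a_k\le\beta_k/c_k\to0$. This forces $x=0$, where all $f_k$ with $k<\infty$ are negative.

*$T$ is quasimonotone.* Given $x,y$, we may assume that either $i(x)<i(y)$, or $i(x)=i(y)$ and $f_{i(x)}(y)\le f_{i(x)}(x)$. In both cases $x\not\prec y$.

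*$T$ is upper sign-continuous.* Let $y\in D(x)$ and $z=x+\theta(y-x)$. It suffices to show that $i(z)=i(x)$ for small $\theta>0$, since then $n_{i(x)}\in T(z)$. Each $f_k$ with $k<i(x)$ is either negative at $x$ or decreasing along $[x,y]$. This settles the case $i(x)<\infty$. If $i(x)=\infty$, then $\langle n_k,y-x\rangle\le y_0-x_0+c_k<0$ for large $k$, so again only finitely many indices matter.

Thus (H) holds. Also $S=\emptyset$, because $x-e_0\in D(x)$.

Let $p_k=\beta_ke_0+\sum_{j>k}a_je_j$. Then $p_{k-1}-p_k=(a_k^2/c_k)n_k$, and $T=\{n_k\}$ on $]p_{k-1},p_k[$. By Proposition 2.1(a) and continuity, the polygon $p_0p_1p_2\dots$, completed by its limit $0$, is an orbit on a compact interval. Since $\|p_{k-1}-p_k\|\ge a_k$, it has infinite length, and even infinite $p$-variation for every $1\le p<2$. By (3), orbits on compact intervals always have finite $2$-variation, so this exponent is sharp.

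## Appendix

We prove Theorem 2.3 in six steps.

**First step: local existence.** Let $x_0\in\Omega$. Choose $r>0$ such that $B=K\cap\mathbb B(x_0,r)$ is at positive distance from $S$, and let $(w,C)$ be a descent pair for $B$. Put
$$\varphi(x)=\|x_0-w\|^2-\|x-w\|^2,\qquad b_0=\frac{r^2}{4C},\qquad c=2(\|x_0-w\|+r).$$
For $h<r/2$ take a ball iteration $(x_k)$ from $x_0$, and put $t_k=\varphi(x_k)$.

If $x_0,\dots,x_k\in B$ and $t_k\le b_0$, then $\|x_k-x_0\|\le r/2$ by (5). Hence $x_{k+1}\in B$, and $h^2\le t_{k+1}-t_k\le ch$ by Lemma 2.4. So there is a first $N$ with $t_N>b_0$, and $x_0,\dots,x_N\in B$. Define $v_h(t)=x_k$ for $t\in[t_k,t_{k+1})\cap[0,b_0]$. Then
$$\|v_h(s)-v_h(t)\|^2\le C(|s-t|+ch),\qquad|\varphi(v_h(t))-t|\le ch.\tag{6}$$

A diagonal argument gives a sequence $h\to0$ and a continuous $v:[0,b_0]\to B$ such that $\langle\eta,v_h\rangle\to\langle\eta,v\rangle$ uniformly for each $\eta\in X$. By (6), the limit
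$$e(t)=\lim\|v_h(t)-v(t)\|^2=\varphi(v(t))-t$$
exists. The function $e$ is continuous and nonnegative, and $e(0)=0$. For every $y$,
$$\|v_h(t)-y\|^2\to g_y(t):=\|v(t)-y\|^2+e(t).$$
In particular $g_w(t)=\|x_0-w\|^2-t$.

Suppose $y\prec v(t)$. Then $y\prec v_h(s)$ for all $s$ in a fixed interval around $t$ and all small $h$. By quasimonotonicity and (4), $g_y$ is nonincreasing on that interval.

Since $w\in D(v(t))$, we may take $y=(1-\theta)v(t)+\theta w$ with $\theta$ arbitrarily small. For $s>t$ near $t$ this gives
$$(1-\theta)\big(\|v(s)-v(t)\|^2+e(s)-e(t)\big)\le\theta(s-t).$$
So the upper right Dini derivative of $e$ is nonpositive everywhere, and $e=0$.

Consequently $v$ is a descent curve with $\varphi(v(t))=t$, hence an orbit. By (6), $v_h\to v$ uniformly. The polygons that interpolate $x_k$ at the times $t_k$ also converge uniformly to $v$ on $[0,b_0]$.

**Second step: orbits have zero quadratic variation.** Let $u:[0,a]\to\Omega$ be an orbit. Put
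$$V(h)=\sup\sum_i\min\{\Delta_i^2,\,2h\Delta_i\},\qquad\Delta_i=\|u(\beta_i)-u(\alpha_i)\|,$$
where the supremum is over finite families of nonoverlapping intervals $[\alpha_i,\beta_i]\subseteq[0,a]$. We claim that $V(h)\to0$ as $h\to0$.

Let $q(\delta)$ be the supremum of $\sum\Delta_i^2$ over such families with all lengths at most $\delta$. Then
$$V(h)\le q(\delta)+2h\,(a/\delta)\operatorname{diam}u([0,a]),$$
so it suffices to show that $q(\delta)\to0$. By uniform continuity, this property is preserved under reparametrization and under joining finitely many pieces. We may therefore assume that $u$ lies in a set with a descent pair $(w,C)$.

By (3), $\|u-w\|$ is strictly decreasing, so we may also assume $\|u(t)-w\|^2=\|u(0)-w\|^2-t$. Then (3) and (2) give
$$\|u(s)-u(t)\|^2\le C(s-t),\qquad\|u(s)-u(t)\|^2=o(s-t)\quad(s\downarrow t).$$
Fix $\epsilon>0$. The closed sets
$$E_\delta=\{t\in[0,a]:\ \|u(s)-u(t)\|^2\le\epsilon(s-t)\ \ \forall s\in[t,t+\delta]\cap[0,a]\}$$
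increase to $[0,a]$ as $\delta\downarrow0$.

Given $[\alpha,\beta]$ of length at most $\delta$, let $t$ be its first point in $E_\delta$, or $t=\beta$ if there is none. Then $[\alpha,t)$ misses $E_\delta$, and
$$\|u(\beta)-u(\alpha)\|^2\le2C(t-\alpha)+2\epsilon(\beta-t).$$
Hence $q(\delta)\le2C\operatorname{meas}([0,a]\setminus E_\delta)+2\epsilon a$. The claim follows.

**Third step: comparison with a polygon.** Keep $u$, and put $\varepsilon(h)=2h+\sqrt{V(h)}$. Let $y_0,\dots,y_N\in K$ satisfy
$$\eta_j:=y_{j-1}-y_j\in A(y_j),\qquad\|\eta_j\|\le h,$$
and let $\hat y:[0,N]\to K$ be their polygon. We construct a path in $[0,a]\times[0,N]$, nondecreasing in both coordinates, from $(0,0)$ to a point $(s,\tau)$ with $s=a$ or $\tau=N$. Along it, $\|u(s)-\hat y(\tau)\|$ will never exceed an earlier value by more than $\varepsilon(h)$.

Set $s_0=0$. Let $s_j$ be the first $s\in[s_{j-1},a]$ with $\langle\eta_j,u(s)-y_j\rangle\le0$, or $s_j=a$ if there is none. Stop when $s_j=a$ or $j=N$. The $j$th stair of the path is
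$$(s_{j-1},j-1)\to(s_{j-1},j)\to(s_j,j).$$
For $s_{j-1}\le s<s_j$ we have $y_j\prec u(s)$. So the distance is nonincreasing on the second part of each stair.

Put $d_j=\|u(s_j)-y_j\|$ and $\Delta_j=\|u(s_j)-u(s_{j-1})\|$. On every stair except possibly the last, $\langle\eta_j,u(s_j)-y_j\rangle\le0$. Therefore
$$\begin{aligned}d_j^2\le\|u(s_{j-1})-y_j\|^2&=d_{j-1}^2+2\langle\eta_j,u(s_{j-1})-y_j\rangle-\|\eta_j\|^2\\&\le d_{j-1}^2+2\|\eta_j\|\Delta_j-\|\eta_j\|^2\\&\le d_{j-1}^2+\min\{\Delta_j^2,2h\Delta_j\}.\end{aligned}$$
Thus $d_{j-1}\le d_i+\sqrt{V(h)}$ for any two stairs $i<j$. On stair $j$ the distance lies between $d_j-h$ and $d_{j-1}+h$, and it increases by at most $h$. The required bound follows.

**Fourth step: local coupling and uniqueness.** Apply the third step to the polygons of the first step, parametrized by the times $t_k$. Stop each path if its second coordinate reaches $b_0$. Parametrize the paths by the sum of their coordinates, and extend them as constants to $[0,a+b_0]$. They are equi-Lipschitz, so a subsequence converges uniformly. The limit $(\sigma,\tau)$ is a coupling of $u$ and $v$ that ends with $\sigma=a$ or $\tau=b_0$.

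Suppose now that $u(0)=x_0$. After shortening and reparametrizing $u$, we may assume that it lies in $B$, that $\varphi(u(t))=t$, and that $a\le b_0$. The coupling gives $u(\sigma)=v(\tau)$. Applying $\varphi$ gives $\sigma=\tau$, so $u=v$ on $[0,a]$.

Thus every orbit from $x_0$ begins with a piece of $v$. It also follows that any two orbits have a nonconstant coupling.

**Fifth step: proof of (i) and (ii).** Given two orbits from $x$, use Zorn's lemma to take a maximal increasing homeomorphism that identifies initial parts of them. By continuity and the fourth step, it covers one of the two domains. So one orbit is an initial part of the other.

For an orbit $\gamma$ from $x$ with compact domain, let $N_k(\gamma)$ be the largest number of nonoverlapping intervals on which the increment of $\gamma$ has norm greater than $1/k$. This number is finite by uniform continuity. The quantity
$$\Lambda(\gamma)=\sum_{k\ge1}2^{-k}\big(1-2^{-N_k(\gamma)}\big)$$
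is bounded and independent of the parametrization. It increases strictly when $\gamma$ is prolonged. By the first step every such $\gamma$ can be prolonged, so the supremum of $\Lambda$ is not attained.

Choose $\gamma_n$ with $\Lambda(\gamma_n)$ strictly increasing to this supremum. These orbits are nested. Let $u_x$ be their union. It is not an initial part of any orbit with compact domain, since that orbit would attain the supremum. Hence $u_x$ is maximal, has no limit in $\Omega$, and contains every orbit from $x$ as an initial part. This proves (i).

For (ii), consider the couplings defined on intervals $[0,\rho)$ and normalized by $\sigma(t)+\tau(t)=t$. They exist by the fourth step, and Zorn's lemma gives a maximal one. If it exhausted neither orbit, then $\sigma$ and $\tau$ would have limits inside the two domains. The fourth step, applied at these limits, would prolong it.

**Sixth step: proof of (iii).** Let $u=u_x|_{[0,a]}$ and $0<\ell<\operatorname{dist}(u([0,a]),S)$. Take $h$ with $\varepsilon(h)+h<\ell$. Let $(y_j)$ be a ball iteration of radius $h$ from $x$, and build the path of the third step one stair at a time.

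As long as $s_j<a$, we have $\|y_j-u(s_j)\|\le\varepsilon(h)$. Hence $y_{j+1}\notin S$, and by Lemma 2.4 the next stair can be built.

Suppose that $s_j<a$ for all $j$, and let $s_*=\lim s_j$. Then $y_j$ eventually stays in $K\cap\mathbb B(u(s_*),\ell)$, which has a descent pair $(w,C)$. By (4), $\|y_j-w\|^2$ eventually decreases by at least $h^2$ at every step, which is impossible.

So the path reaches $s=a$. The distance starts at $0$, and is therefore at most $\varepsilon(h)$ along the whole path. □

## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
2. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
3. Bénilan, Ph.: Équations d'évolution dans un espace de Banach quelconque et applications. Thèse, Orsay (1972)
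4. Bianchi, M., Hadjisavvas, N., Schaible, S.: Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities. J. Optim. Theory Appl. **122**, 1–17 (2004)
5. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
6. Całka, A.: On conditions under which isometries have bounded orbits. Colloq. Math. **48**, 219–227 (1984)
7. Cojocaru, M.-G., Jonker, L.B.: Existence of solutions to projected differential equations in Hilbert spaces. Proc. Am. Math. Soc. **132**, 183–193 (2004)
8. Crandall, M.G., Pazy, A.: Semi-groups of nonlinear contractions and dissipative sets. J. Funct. Anal. **3**, 376–418 (1969)
9. Daniilidis, A., Drusvyatskiy, D., Lewis, A.S.: Orbits of geometric descent. Can. Math. Bull. **58**, 44–50 (2015)
10. Edelstein, M.: On non-expansive mappings of Banach spaces. Proc. Camb. Philos. Soc. **60**, 439–447 (1964)
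11. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vol. I. Springer, New York (2003)
12. Fakhar, M., Zafarani, J.: On generalized variational inequalities. J. Glob. Optim. **43**, 503–511 (2009)
13. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
14. Gruntkowska, K., Li, H., Rane, A., Richtárik, P.: The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002
15. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10**, 465–475 (2003)
16. Hartman, P., Olech, C.: On global asymptotic stability of solutions of differential equations. Trans. Am. Math. Soc. **104**, 154–178 (1962)
17. Kien, B.T., Yao, J.-C., Yen, N.D.: On the solution existence of pseudomonotone variational inequalities. J. Glob. Optim. **41**, 135–145 (2008)
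18. Kōmura, Y.: Nonlinear semi-groups in Hilbert space. J. Math. Soc. Japan **19**, 493–507 (1967)
19. Longinetti, M., Manselli, P., Venturi, A.: On steepest descent curves for quasi convex families in $\mathbb R^n$. arXiv:1303.3721
20. Rockafellar, R.T.: Local boundedness of nonlinear, monotone operators. Mich. Math. J. **16**, 397–407 (1969)
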